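# How hard is it to measure hardness? Length increase in the Andrews–Curtis graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ-increase of a balanced presentation of the trivial group is the least amount by which its length must grow during an Andrews–Curtis trivialization. It underlies the hardness measure of Shehper et al., and we ask how hard it is to compute. Already for two-generator presentations of length $L$ that are known to be AC-trivial, it is coNP-hard to distinguish ℓ-increase $0$ from ℓ-increase greater than $L^{1-\varepsilon}$. In every sufficiently large fixed rank the problem is PSPACE-complete. In those ranks, a cap on the length can also raise the number of moves needed from $O(L)$ to $2^{L^c}$.

## 1. Introduction

A puzzle is often difficult only because its board is small. Sliding-block puzzles, for instance, are PSPACE-complete when played inside a box [HD]. Computer searches in mathematics are also played inside a box, since the objects they handle must fit in memory. It is therefore natural to grade a problem by the smallest box in which it can be solved.

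Shehper et al. [S+, §7] do this for the Andrews–Curtis conjecture. They define the *ℓ-increase* $\operatorname{inc}(\pi)$ of a presentation $\pi$ as the least amount by which a trivialization must exceed the length of $\pi$. They summarize this invariant in a persistence barcode, which they approximate by exhaustive search up to length 16.

Can the ℓ-increase be found, or at least estimated, without exhaustive search? To separate this question from the conjecture itself, we ask it for presentations that are known to be AC-trivial. Unless $\mathrm P=\mathrm{NP}$, no efficient method exists, even with two generators.

**Theorem A.** *Fix $k\ge2$ and $0<\varepsilon<1$. Given an AC-trivial presentation $\pi$ with $k$ generators and length $L$, it is coNP-hard to distinguish the case $\operatorname{inc}(\pi)=0$ from the case $\operatorname{inc}(\pi)>L^{1-\varepsilon}$.*

With more generators we determine the complexity exactly.

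**Theorem B.** *There is a constant $k_0$ such that, for every fixed $k\ge k_0$ and $0<\varepsilon<1$, the problem in Theorem A is PSPACE-hard. Deciding whether $\operatorname{inc}(\pi)=0$ is PSPACE-complete in each of these ranks.*

The same construction shows that a cap on the length can itself create a long horizon.

**Theorem C.** *Fix $k\ge k_0$ and $0<\varepsilon<1$. There are $c>0$ and presentations $\pi$ with $k$ generators and arbitrarily large length $L$ such that:*

1. *$\operatorname{inc}(\pi)=0$;*
2. *$\pi$ can be trivialized in $O(L)$ moves, through presentations of length at most $(1+o(1))L$;*
3. *every trivialization through presentations of length at most $L+L^{1-\varepsilon}$ has at least $2^{L^c}$ moves.*

Theorem A also limits the "supermoves" proposed in [S+, §5]. Suppose some collection of composite moves, whose validity under a length cap can be checked in polynomial time, trivialized every two-generator presentation of ℓ-increase $0$ in polynomially many steps and with no increase. Then $\mathrm{NP}=\mathrm{coNP}$.

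These are worst-case statements about a cap on the total length. We do not treat separate caps on the individual relators, and we do not optimize $k_0$.

### Outline

Section 2 fixes conventions and reviews earlier work.

In Section 3 we show how to freeze all relators but one, so that AC-moves can only rewrite the remaining relator.

In Section 4 we apply this to the Baumslag–Solitar relator of the Miller–Schupp series. We build a word whose contraction measures the maximum cut of a graph, and deduce Theorem A.

In Section 5 we simulate a Turing machine and prove Theorems B and C.

## 2. Andrews–Curtis trivializations of bounded length

A *presentation of rank $k$* is a tuple $\pi=(r_1,\dots,r_k)$ of reduced words in a free group of rank $k$. Its *length* $\ell(\pi)$ is the sum of their lengths. We use the following moves.

- (AC1) Replace $r_i$ by $r_ir_j^{\pm1}$, where $j\ne i$.
- (AC2) Replace $r_i$ by $r_i^{-1}$.
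- (AC3) Conjugate $r_i$ by a generator or its inverse.

A *trivialization* is a sequence of moves that turns the relators into the generators, up to sign. If one exists, $\pi$ is *AC-trivial*. Andrews and Curtis [AC] conjectured that this holds whenever $\pi$ presents the trivial group. We put
$$\operatorname{inc}(\pi)=\min_{\text{trivializations}}\ \max_{\pi'\text{ visited}}\ \ell(\pi')-\ell(\pi).$$

Two sets of moves, AC and AC′, are used in [S+]. Both are contained in our list, so our lower bounds apply to both. Our trivializations use only (AC1) and (AC3), which are the AC′ moves. Each of these costs at most three AC moves and no extra length. Hence the theorems hold for either set.

Bridson [Bri] and Lishak [Lis] constructed AC-trivial presentations that need a tower of exponentials of moves. There are only exponentially many presentations of a given length, so their examples also have enormous ℓ-increase. This shows that the invariant can be large, but not that it is hard to tell when it vanishes. Carreras [Car] obtained related bottleneck bounds for several presentations of length 14 by exhaustive search.

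Two recent results are closer to ours. Burke [Bur, Lemma 9] proves PSPACE-hardness for the analogue of AC-triviality with two more relators than generators, in unbounded rank. MacManus and Vankov [MV] prove that triviality of the group is undecidable for balanced two-generator presentations, and leave open whether their trivial examples are AC-trivial. In both works the negative instances present nontrivial groups. All our instances are balanced, of fixed rank and AC-trivial, so their difficulty has to come from the length alone. We know of no earlier computational hardness result in this setting.

## 3. From rewriting to AC-moves

In this section we reduce the theorems to questions about rewriting one word with fixed rules.

### 3.1. Rule systems

Let $\mathcal A=\{a_1,\dots,a_s\}$ be an alphabet with positive integer weights $\omega(a)=\omega(a^{-1})$, the largest being $\bar\omega$. Write $|U|$ for the total weight of a word $U$.

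**Definition 1.** A *rule system* consists of cyclically reduced words $R_1,\dots,R_{k-1}$ and a number $\delta>0$ with the following properties.

- (R1) There are distinct letters $b_1,\dots,b_{k-1}$, the *pivots*, such that deleting from $R_i$ all letters other than $b_i^{\pm1},\dots,b_{k-1}^{\pm1}$ leaves a word freely equal to $b_i^{\pm1}$.
- (R2) $|R_i|\ge\delta+\frac32\bar\omega$ for all $i$.
- (R3) For $i\ne j$, any product of cyclic permutations of $R_i^{\pm1}$ and $R_j^{\pm1}$ has weight greater than $|R_i|+\delta$ after cyclic reduction.

**Definition 2.** A *filling* of a word $S$ is a sequence of words from $S$ to the empty word. Each step is a free insertion or cancellation, or a *replacement* of a subword $u$ by $v$, where $u^{-1}v$ is a cyclic permutation of some $R_i^{\pm1}$. The *height* of the filling is the largest weight that occurs.

A *substitution* inserts a cyclic permutation of some $R_i^{\pm1}$ into a reduced word and then reduces freely. A *$\Lambda$-escape* from $S$ is a sequence of substitutions that starts at $S$, visits only words of weight at most $\Lambda$, and ends at a word of weight less than $\Lambda-\delta$.

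The least height of a filling is a weighted form of Gromov's filling length [Gro]. See [Bir] for its relation to space complexity, and [BGKL] for word dynamics that jam under a length cap. The additional difficulty with AC-moves is that the rules themselves can be rewritten.

**Theorem 3.** *Fix $\mathcal A$ and $0<\varepsilon<1$. Suppose we are given a rule system, a reduced word $S$, and an integer $\Lambda$ with $\Lambda>|S|$ and $\Lambda>\max_i|R_i|+2\delta$. The weights and $\Lambda$ are given in unary. One can construct in polynomial time a presentation $\pi$ of rank $k$ and length $L$ with the following properties.*

1. *Let $h\ge0$. A filling of $S$ with $\nu$ replacements and height at most $\Lambda-1+h$ gives a trivialization of $\pi$ through lengths at most $L'=(1+h/\Lambda)L$, with $O((\nu+1)L')$ moves.*
2. *A trivialization of $\pi$ with $\nu$ moves, through lengths at most $L+L^{1-\varepsilon}$, gives a $\Lambda$-escape from $S$ with at most $\nu$ substitutions.*

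The proof occupies the rest of this section.

### 3.2. The encoding

Let $\mathbb F$ be the free group on $x_1,\dots,x_{k-1},t$. For $g\in\mathbb F$, let $|g|_t$ be the number of letters $t^{\pm1}$ in its cyclic reduction. A *run* is a maximal power of $t$ in that cyclic word. Put
$$T=\Lambda+\sum_i|R_i|,\qquad C=12s+7,\qquad m=(10CT)^{\lceil1/\varepsilon\rceil}.$$

Let $\psi(b_i)=x_i$, and let $\psi(a)=1$ if $a$ is not a pivot. With $m_j=m\,\omega(a_j)$, define a homomorphism $\Phi$ by $\Phi(t)=t$ and
$$\Phi(a_j)=x_1^{-6j}\;t^{m_j+2j}\,x_1^{-1}\,t^{m_j-2j}\,x_1^{-1}\,t^{m_j+2j+1}\,x_1^{-1}\,t^{m_j-2j-1}\;x_1^{6j+3}\,\psi(a_j).$$
This word has length at most $(4m+C)\omega(a_j)$, and deleting $t$ turns it into $\psi(a_j)$. The $4s$ displayed exponents of $t$ are distinct and lie between $2$ and $1.3\,m\bar\omega$.

Consider the word that separates the powers of $t$ of two adjacent letters. For $a_ia_j$, its exponent sum in $x_1$ is $3$ or $4$ modulo $6$. For $a_ia_j^{-1}$ and $a_i^{-1}a_j$ with $i\neq j$, that sum is within $1$ of $6(i-j)$. In every case the word is nontrivial. Also, $\Phi(a_j)$ neither begins nor ends with $t^{\pm1}$. So runs never merge or cancel, and
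$$|\Phi(U)|_t=4m|U|,\qquad |\Phi(tS')|_t=4m|S'|+1 \tag{1}$$
for cyclically reduced $U$ and reduced $S'$ over $\mathcal A$.

Start from
$$\pi_0=\big(\Phi(R_1),\dots,\Phi(R_{k-1}),\Phi(tS)\big),$$
whose length is at most $L_0=(4m+C)(T-1)+1$. Any nontrivial reduced word can be lengthened by $2$ with a move (AC3). Do this to the last relator until the total length $L$ is $L_0$ or $L_0+1$, and call the result $\pi$. The choice of $m$ gives $L\le4mT-m$ and $L^{1-\varepsilon}\le m$. Hence
$$L+L^{1-\varepsilon}\le4mT. \tag{2}$$

### 3.3. Fillings give trivializations

*Proof of Theorem 3(1).* First return from $\pi$ to $\pi_0$. We follow the filling, keeping the last relator equal to $\Phi(tS')$ for the current word $S'$. Free insertions and cancellations need no moves.

For a replacement $S_1uS_2\to S_1vS_2$, conjugate the last relator letter by letter to $\Phi(S_2tS_1u)$. Conjugate the relevant rule in the same way to $\Phi(u^{-1}v)^{\pm1}$. Multiply, and conjugate both back. Every relator that occurs is the free reduction of a cyclic permutation of the written-out word $\Phi(R_i)$ or $\Phi(tS')$, with $S'$ in the filling. So the length stays at most
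$$(4m+C)(T-1+h)+1\le L',$$
and each replacement takes $O(L')$ moves.

At the end the last relator is $t$. Suppose that $r_1,\dots,r_{i-1}$ have already become $x_1^{\pm1},\dots,x_{i-1}^{\pm1}$. Rotate once through the word $\Phi(R_i)$, deleting each of the letters $t,x_1,\dots,x_{i-1}$ and their inverses by (AC1) when it comes last. By (R1) the result is $x_i^{\pm1}$. The length bound still holds. ∎

### 3.4. Trivializations give escapes

We need a standard fact about axes in the Cayley tree of $\mathbb F$; compare [CM].

**Lemma 4.** *Let $0<D\le\min(|g|_t,|g'|_t)$ and suppose that $|gg'|_t\le|g|_t+|g'|_t-2D$. Then the axes of $g$ and $g'$ traverse, in opposite directions, a common segment with at least $D$ edges labelled $t$.*

*Proof.* If the axes share no edge, or share an edge in the same direction, then no cancellation occurs between the two cyclic words, and $|gg'|_t\ge|g|_t+|g'|_t$.

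Otherwise suppose that their intersection has $D'<D$ edges labelled $t$. Conjugate so that an endpoint of the intersection is the identity. Then $g=up$ and $g'=p^{-1}v$ are cyclically reduced as written, where $p$ labels the intersection and $u,v$ are nonempty. The axes diverge at both ends of the intersection, so $uv$ is cyclically reduced. Thus $|gg'|_t=|g|_t+|g'|_t-2D'$, a contradiction. ∎

*Proof of Theorem 3(2).* Say that a presentation *represents* a reduced word $S'$ if $r_i$ is conjugate to $\Phi(R_i)^{\pm1}$ for $i<k$ and $r_k$ is conjugate to $\Phi(tS')^{\pm1}$. Then $\pi$ represents $S$, and a trivial presentation represents no word.

Suppose that a presentation in our trivialization represents $S'$, with $|S'|\ge\Lambda-\delta$. It suffices to show that one of the following holds:

- the next presentation represents $S'$;
- it represents a word of weight at most $\Lambda$, obtained from $S'$ by one substitution;
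- some substitution takes $S'$ to a word of weight less than $\Lambda-\delta$.

Moves (AC2) and (AC3) give the first alternative, so consider $r_i\to r_ir_j^{\pm1}$. By (1) and (2), this move raises $|r_i|_t$ by at most $4m\delta$. By (R2) and the lower bound on $\Lambda$, every relator satisfies $|r|_t\ge4m\delta+6m\bar\omega$. Hence Lemma 4 applies with $D=3m\bar\omega$.

Two runs together with the isolated letter $t$ contain fewer than $D$ letters. So the common segment contains a whole run of length at least $2$, together with its two neighbouring letters. The exponent of this run identifies a letter $a^{\pm1}$ and a place inside $\Phi(a^{\pm1})$. Therefore a single conjugation turns $r_i$ and $r_j^{\pm1}$ into $\Phi(Ua^{\pm1})$ and $\Phi(a^{\mp1}V)$, where $Ua^{\pm1}$ and $a^{\mp1}V$ are cyclic permutations of the underlying words. The product is conjugate to $\Phi(UV)$.

If $i,j<k$, then (R3) and (1) show that $|r_i|_t$ grows by more than $4m\delta$, which is impossible. Otherwise the product is conjugate to $\Phi(tS'')^{\pm1}$, where $S''$ comes from $S'$ by a substitution. If $i=k$, the new presentation represents $S''$, and $|S''|\le\Lambda$ by (1) and (2). If $j=k$, then $|S''|\le|R_i|+\delta<\Lambda-\delta$. ∎

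**Remark 5.** In both of our applications $\delta\le\bar\omega$ and $\Lambda>6\bar\omega$. We can then raise the rank by one by adding a rule $dd'^3$ on two new letters of weight $\bar\omega$. All hypotheses persist. No new escape appears, because inserting this rule adds more than $\delta$ to the weight. It therefore suffices to prove each of Theorems A–C in a single rank, namely rank two for Theorem A.

## 4. Two generators

In this section the only rule is $ab^na^{-1}=b^{n+1}$, which is the first relation of the Miller–Schupp series [MS] after renaming. Our word will bound a very wide rectangle whose two sides are copies of one zigzag. To contract it, one side must be pushed across to the other. On the way, the length of the zigzag tests all the cuts of a graph.

### 4.1. Cuts and phases

Deciding whether a simple graph has a cut with at least $\kappa$ edges is NP-complete [GJS]. Adding a bridge raises the maximum cut by one, so we may assume that the graph is connected. Let its vertices be $1,\dots,H$, and let $\mu$ be the size of its maximum cut. We assume that $\kappa$ lies between $1$ and the number of edges.

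Let $\lambda$ be the least even integer with $\lambda\ge\max(H^2,\lambda_0)$, where $\lambda_0$ is a sufficiently large absolute constant. The symbols $O$ and $o$ refer to $\lambda\to\infty$, uniformly in the graph. Put
$$n=\lambda^8,\qquad \rho=\frac{n+1}{n},\qquad \sigma_l=n\rho^l=(n+1)\rho^{l-1},$$
$$P_v=(n+1)\sigma_v=n\sigma_{v+1}=\frac{(n+1)^{v+1}}{n^{v-1}},\qquad Q=(n+1)^{H+1}.$$
The *phase* of the vertex $v$ at $\tau\in\mathbb R$ is $\theta_v(\tau)=\tau/P_v$.

For $0\le h\le H+1$ we have $\rho^h=1+O(\lambda/n)\le2$. Thus $P_v=n^2(1+O(\lambda/n))$, and
$$qP_v-\tau=n^2\big(q-\theta_v(\tau)\big)+O(\lambda^3n)\quad\text{whenever } qP_v-\tau=O(\lambda^2n^2). \tag{3}$$

Choose a closed walk $v_1,\dots,v_B$ that traverses every edge exactly $2\lambda$ times, so that $B\le\lambda^2+1$. Writing $\|\cdot\|$ for the distance to the nearest integer, put
$$F(\tau)=\sum_{j<B}\big\|\theta_{v_{j+1}}(\tau)-\theta_{v_j}(\tau)\big\|.$$

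The next lemma combines two familiar ideas. One number can run through all assignments by means of its residues, as in [SM]. Points on a circle can be rounded to a cut by a random diameter, as in [GW].

**Lemma 6.** *The function $F$ is $Q$-periodic, vanishes at $0$, and is at most $\lambda\mu$. There is $\tau^*$ with $F(\tau^*)\ge\lambda\mu-1$.*

*Proof.* Each $Q/P_v$ is an integer, which gives periodicity. A random half of the circle $\mathbb R/\mathbb Z$ separates $\theta_u$ from $\theta_v$ with probability $2\|\theta_u-\theta_v\|$. The expected size of the resulting cut is $F/\lambda$, so $F\le\lambda\mu$.

Adding $(n+1)^{v+1}$ to $\tau$ changes $\theta_1,\dots,\theta_v$ by integers. It changes $\theta_{v+1}$ by $n^v/(n+1)$, which is $\pm1/(n+1)$ modulo $1$. So we can successively bring all phases within $1/(2n)$ of any prescribed points of the circle. Prescribing $0$ and $\frac12$ on the two sides of a maximum cut gives $F\ge2\lambda\mu(\frac12-\frac1n)\ge\lambda\mu-1$. ∎

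### 4.2. The zigzag

Our rule system is
$$R=ab^na^{-1}b^{-n-1},\qquad \omega(b)=1,\qquad\omega(a)=n^5,\qquad\delta=\lambda^2n^2,$$
with pivot $b$. A *slide* replaces a letter $a$ by $b^{\pm(n+1)}ab^{\mp n}$, or a letter $a^{-1}$ by the inverse of such a word, and then collects powers of $b$.

We draw words as paths. The letter $a^{\pm1}$ changes the *altitude* by $\pm1$. At altitude $h$, the letter $b^{\pm1}$ changes the horizontal *position* by $\pm\rho^h$. A letter $a^{\pm1}$ between altitudes $l-1$ and $l$ has *level* $l$. A slide moves that letter horizontally by $\pm\sigma_l$ and moves no other letter $a^{\pm1}$.

Let $K$ be the least integer with $\rho^K\ge n^5Q$. Then $H+1<K=O(nH\log n)$, so
$$nK=o(\lambda n^2). \tag{4}$$
Put $W=\lambda^4n$ and $\Pi=(a^{-2}a^2)^W$. Consider the unreduced word
$$a^{v_1+1-K}\;\Pi\;a^{v_2-v_1}\;\Pi\;\cdots\;a^{v_B-v_{B-1}}\;\Pi\;a^{K-v_B-1}=a^{e_1}a^{e_2}\cdots a^{e_N},\qquad e_i=\pm1,$$
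drawn from altitude $K$ and position $0$. Let $l_i$ be the level of the $i$-th letter and $h_i$ the altitude after it. Call the $j$-th copy of $\Pi$ the $j$-th *pin*. Its letters have levels $v_j$ and $v_j+1$. The *core* is the part of the word from the first pin to the last, inclusive. It lies between altitudes $0$ and $H+1$.

Insert $b$ or $b^{-1}$ between any two adjacent inverse letters, always moving towards position $0$ (in either direction when at $0$). The resulting positions $\alpha_1,\dots,\alpha_N$ of the letters $a^{e_i}$ satisfy $|\alpha_i|\le2$.

A *placement* is a vector $\xi$ with $\xi_i\in\alpha_i+\sigma_{l_i}\mathbb Z$ for all $i$. It defines the word
$$g_\xi=a^{e_1}b^{c_1}a^{e_2}\cdots b^{c_{N-1}}a^{e_N},\qquad c_i=(\xi_{i+1}-\xi_i)/\rho^{h_i}\in\mathbb Z.$$
This word is reduced, because $c_i\equiv\pm1$ modulo $n$ or $n+1$ whenever $e_{i+1}=-e_i$.

The *energy* of $\xi$ is $E(\xi)=\sum|c_i|$. Let $E^\circ(\xi)$ be the part of this sum that lies between letters of the core. Let $\xi_*$ be the position of the first letter of the core. Then $\alpha_*=0$, and a slide changes $\xi_*$ by at most $2n$.

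### 4.3. Energy of the zigzag

We now show that the least energy of the zigzag near position $\tau$ is about $n^2F(\tau)$.

**Lemma 7.** *If $E^\circ(\xi)\le\lambda^2n^2$ and $|\xi_*-\tau|\le2n$, then $E^\circ(\xi)\ge n^2F(\tau)-O(n^2)$.*

*Proof.* All positions in the core are within $O(\lambda^2n^2)$ of $\tau$. Fix $j$ and put $v=v_j$. The $j$-th pin has $2W$ gaps between a letter of level $v$ and a letter of level $v+1$. At one of them $|c_i|\le n/\lambda^2$.

The two letters at this gap are within $2$ of $q\sigma_v$ and $q'\sigma_{v+1}$, for some integers $q,q'$. Hence $d=(n+1)q'-nq$ satisfies $|d|\le n/\lambda^2+4$. Since $d\equiv q\pmod{n+1}$, the point $z_j=(q-d)\sigma_v$ is a multiple of $P_v$. It lies within $O(n^2/\lambda^2)$ of a letter of the pin.

The core visits these $B$ letters in order, so
$$\rho^{H+1}E^\circ(\xi)\ge\sum_{j<B}|z_{j+1}-z_j|-O(n^2).$$
By (3), the sum is at least $n^2F(\tau)-O(\lambda^5n)$. Finally, $\rho^{H+1}E^\circ(\xi)=E^\circ(\xi)+O(\lambda^3n)$. ∎

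Let $A$ be the least multiple of $Q$ with $A\ge n^4\rho^K$, so that $n^4\le A/\rho^K\le n^4+1$. Let $\eta$ be the placement
$$\eta_i=\alpha_i+\sigma_{l_i}\lfloor A/\sigma_{l_i}\rfloor.$$
Note that $\eta_*=A$.

**Lemma 8.** *The energies $E(\alpha)$ and $E(\eta)$ are $o(\lambda n^2)$. One can slide from $\alpha$ to $\eta$ through placements $\xi$ such that $E(\xi)\le\lambda\mu n^2+o(\lambda n^2)$ and such that $\xi_1,\xi_N$ are within $O(n\rho^K)$ of $[0,A]$.*

*Proof.* Divide the letters into $B$ consecutive blocks by cutting just before each pin except the first. For $q\in\mathbb Z^B$ put $z_j=q_jP_{v_j}$. Define a placement $\xi(q)$ by putting each letter $i$ of block $j$ at $\alpha_i+\sigma_{l_i}\lfloor z_j/\sigma_{l_i}\rfloor$. Its exponents obey the following bounds.

- Inside a pin, $|c_i|\le1$, because $z_j$ is a multiple of both spacings. These gaps contribute $O(BW)=o(n^2)$.
- At every other gap inside a block, $|c_i|\le n+5$. These contribute $O(nK+nBH)$, which is $o(\lambda n^2)$ by (4).
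- Between blocks $j$ and $j+1$, we have $|c_i|\le|z_{j+1}-z_j|+n+5$.

Call $q$ *adapted* to $\tau$ if $q_1$ is a nearest integer to $\theta_{v_1}(\tau)$ and each $q_{j+1}-q_j$ is a nearest integer to $\theta_{v_{j+1}}(\tau)-\theta_{v_j}(\tau)$. Then $z_j-\tau=O(\lambda^2n^2)$, and (3) gives
$$|z_{j+1}-z_j|=n^2\big\|\theta_{v_{j+1}}(\tau)-\theta_{v_j}(\tau)\big\|+O(\lambda^3n).$$
So each $|c_i|$ has a bound that depends only on $i$ and $\tau$, and these bounds sum to $n^2F(\tau)+o(\lambda n^2)$. The vectors adapted to $0$ and $A$ give the placements $\alpha$ and $\eta$. Since $F(0)=F(A)=0$, this proves the first claim.

Now increase $\tau$ from $0$ to $A$. The adapted vector changes only at ties, and there we change the $B$ nearest integers one at a time. Each change leads from $q$ to a vector $q'$ adapted to the same $\tau$, with all $|q_j'-q_j|\le1$.

Pass from $\xi(q)$ to $\xi(q')$ by sliding the letters to their new positions one after another, from left to right. At every moment, each exponent is that of $\xi(q)$ or of $\xi(q')$, except for those next to the moving letter. That letter travels at most $P_{v_j}+\sigma_{l_i}$, so these exponents exceed their bounds by $O(n^2)$. The energy bound now follows from Lemma 6. The bound on $\xi_1$ and $\xi_N$ holds because $\sigma_K=n\rho^K$ and $\lambda^2n^2\le\rho^K$. ∎

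### 4.4. Proof of Theorem A

For placements $\xi$ and $\zeta$, put
$$S(\xi,\zeta)=b^{(\xi_1-\eta_1)/\rho^K}\;g_\xi\;b^{(\zeta_N-\xi_N)/\rho^K}\;g_\zeta^{-1}\;b^{(\eta_1-\zeta_1)/\rho^K}.$$
Drawn from altitude $K$ and position $\eta_1$, this is a closed path. It is reduced as long as its middle exponent is nonzero. A slide changes one coordinate of $\xi$ or $\zeta$. We apply Theorem 3 to
$$S=S(\alpha,\eta),\qquad \Lambda=2Nn^5+2n^4+\Delta,\qquad\text{where }\Delta=\lambda(\kappa-\tfrac12)n^2\le\tfrac12\lambda^2n^2.$$
Lemma 8 gives $|S|<\Lambda$. The number $\Lambda$ is polynomial in $\lambda$, and $Q$, $A$, $\rho^K$ are rationals with polynomially many digits. So $\pi$ is constructed in polynomial time.

Slide $\alpha$ to $\eta$ as in Lemma 8, and then cancel $g_\eta g_\eta^{-1}$. This is a filling of $S$ of height at most
$$2Nn^5+2n^4+\lambda\mu n^2+o(\lambda n^2).$$
Hence $\pi$ is always AC-trivial. If $\mu<\kappa$, the height is at most $\Lambda-1$, and so $\operatorname{inc}(\pi)=0$.

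Now let $\mu\ge\kappa$. We show that there is no $\Lambda$-escape, so that $\operatorname{inc}(\pi)>L^{1-\varepsilon}$. Let $I$ be the component of $\mathbb R\setminus(\tau^*+Q\mathbb Z)$ that contains $0$. Call a word *confined* if it is a reduced word $S(\xi,\zeta)$ of weight at most $\Lambda$, with $\xi_*\in I$ and $\zeta_*\in A+I$. The word $S$ is confined.

Let $\beta\le2n^4+\Delta$ be the number of letters $b^{\pm1}$ in a confined word. Its two cores lie within $Q+6n^4$ of the positions $0$ and $A$ respectively. So each of the two arcs of the closed path that join the cores covers a horizontal distance of at least $A-\rho^K\ge(n^4-1)\rho^K$.

Suppose that such an arc has $w$ letters $b^{\pm1}$ at altitude $K$ and $u$ at lower altitudes. Then $w+u/\rho\ge n^4-1$, that is,
$$w+u\ge n^4-1+\frac{u}{n+1}.$$
Adding the contributions of the two arcs and the two cores gives
$$2n^4+\Delta\ \ge\ \beta\ \ge\ 2n^4-2+\frac{u+u'}{n+1}+E^\circ(\xi)+E^\circ(\zeta).$$
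This has three consequences.

- (a) The weight of the word is at least $\Lambda-\Delta-2\ge\Lambda-\delta$.
- (b) We have $u,u'=O(\lambda^2n^3)$, so the middle exponent has absolute value greater than $n$.
- (c) Both core energies are at most $\Delta+2\le\lambda\mu n^2-\frac12\lambda n^2+2$. By Lemmas 6 and 7, neither $\xi_*$ nor $\zeta_*$ is within $2n$ of $\tau^*+Q\mathbb Z$.

Apply a substitution to a confined word. If neither of the two inserted letters $a^{\pm1}$ cancels, the result has weight at least $(2N+2)n^5>\Lambda$. If one of them cancels against an old letter, the substitution is a slide of that letter. By (b) and (c), the result is then confined, provided that its weight is at most $\Lambda$.

So every word reachable from $S$ through weights at most $\Lambda$ is confined. By (a), there is no $\Lambda$-escape. Together with Remark 5, this proves Theorem A. ∎

## 5. Many generators

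In this section all weights are $1$ and $\delta=1$. A rule $u\leftrightarrow v$ between positive words of equal length stands for the relator $uv^{-1}$. Two positive words are *equivalent* if they are joined by a *derivation*, that is, a sequence of applications of rules in either direction.

It is well known that such systems can be PSPACE-complete; see for example [Wro]. Our task is to find one that satisfies (R1)–(R3).

### 5.1. Machines

We use the following form of Post's construction [Pos].

**Proposition 9.** *There are an alphabet $\Sigma$ containing letters $0,f,f'$, finitely many rules $u_i\leftrightarrow v_i$ with $|u_i|=|v_i|\le3$, one of which is $0f\leftrightarrow f'f'$, and a set of initial words, such that:*

1. *it is PSPACE-hard to decide whether an initial word $w$ is accepted;*
2. *an accepted word is equivalent to a word ending in $0f$;*
3. *if a derivation from $w$ reaches a word containing $f$ or $f'$, then $w$ is accepted and the derivation has at least $2^{|w|}$ steps.*

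*Proof.* By padding, some deterministic one-tape machine accepts a PSPACE-complete language while using only the cells of its input. Write a configuration as a word, with the state letter to the left of the scanned cell, and let $w$ be an initial configuration. We may assume that the machine first spends at least $2^{|w|}$ steps counting on a second track. We may also assume that it accepts only by writing $0$ in the last cell and moving right into a halting state $f$.

Its transitions are rules of length $2$ or $3$. Add the rule $0f\leftrightarrow f'f'$. Then (1) and (2) are clear.

For (3), stop the derivation at the first word that contains $f$ or $f'$. All words so far are configurations, and the last is accepting. A configuration has at most one successor. So if one of two adjacent configurations leads to acceptance, then so does the other, and their remaining running times differ by one. This gives (3). ∎

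### 5.2. Triangular rules

Call an ordered list of rules *triangular* if each rule has a pivot letter that occurs exactly once in it and occurs in no earlier rule. This implies (R1). The rules of a machine are usually far from triangular, since they outnumber the letters.

We repair this by letting the $i$-th rule produce a private letter $q_i$. That letter is then removed by running the rule backwards on a disposable copy of its output. This is a relative of Bennett's uncomputation [Ben].

Take new letters $p,\#,z,y,\square,q_i$, and two new letters $\hat a,\bar a$ for each $a\in\Sigma$. Use the following rules, for all $a\in\Sigma$ and all $i$.

| | Rule | Pivot |
|---|---|---|
| (T1) | $\#z\leftrightarrow\#y$ | $y$ |
| (T2) | $y\square\leftrightarrow ay$ | $a$ |
| (T3) | $az\square^3\leftrightarrow z\square^3\bar a$ | $\bar a$ |
| (T4) | $p\#az\leftrightarrow\hat a\,p\#z$ | $\hat a$ |
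| (T5) | $p\#u_i\leftrightarrow q_i\#v_i$ | $q_i$ |

This list is triangular. For a word $w$ over $\Sigma$, put $[w]=p\#z\square^3\bar w$.

**Lemma 10.** *If $w$ and $w'$ are equivalent, so are $[w]$ and $[w']$. If a derivation of $\nu$ steps from $[w]$ produces $\bar f$ or $\bar f'$, then a derivation of at most $\nu$ steps from $w$ produces $f$ or $f'$.*

*Proof.* To simulate $u_i\to v_i$, use (T3) and (T4) to bring $p\#$ to the left of the occurrence of $u_i$ and $z\square^3$ to its right. Apply (T5), and move $z\square^3$ back to $\#$. Switch $z$ to $y$ by (T1), write $v_i$ by (T2), and apply (T5) backwards. This restores $p$. Finally erase $u_i$ by (T2), switch back to $z$, and return to the left end. This proves the first claim.

For the second, inspection of the rules shows that every word derived from $[w]$ has one of the forms
$$\hat w_1\,P\#\,w_2\,z\square^3\,\bar w_3\qquad\text{or}\qquad\hat w_1\,P\#\,u\,y\square^{3-|u|}\,\bar w_3.$$
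Here $P$ is $p$ or some $q_i$, and $w_1,w_2,w_3,u$ are words over $\Sigma$. Define the *content* of the word to be $w_1w_2w_3$ in the first form and $w_1w_3$ in the second. Only (T5), applied in the first form, can change the content, and it does so by one of the original rules. ∎

### 5.3. Separating the rules

Two more changes make the rules cyclically reduced and prevent them from acting on each other.

First, replace each rule $u\leftrightarrow v$ of the table by the two rules
$$u\leftrightarrow d\diamond^{|u|-1},\qquad d\diamond^{|u|-1}\leftrightarrow v,$$
where $\diamond$ is a new letter and $d$ is a new letter private to that rule. Their pivots are $d$ and the old pivot, so the list is still triangular. Rewriting every block $d\diamond^{|u|-1}$ as $u$ turns a new derivation into an old one that is no longer. Hence Lemma 10 remains true. The relators are now cyclically reduced and have length between $4$ and $10$. Call these rules $U_j\leftrightarrow V_j$, for $1\le j\le J$, and call their alphabet $\Theta$.

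Second, give each rule its own copy of the alphabet. Take copies $\Theta^{(1)},\dots,\Theta^{(J+1)}$ and new letters $h_1,\dots,h_J,e,e'$. The final rules are:

- (F1) $U_j^{(j)}\leftrightarrow V_j^{(j)}$, for $1\le j\le J$;
- (F2) $c^{(j)}h_j\leftrightarrow h_jc^{(j+1)}$, for $c\in\Theta$ and $1\le j\le J$;
- (F3) $(\bar0\bar f)^{(J+1)}e\leftrightarrow(\bar f'\bar f')^{(J+1)}e'$.

A word $X_1^{(1)}h_1X_2^{(2)}\cdots h_JX_{J+1}^{(J+1)}$ is a *lift* of the word $X_1\cdots X_{J+1}$ over $\Theta$. The rules (F2) connect any two lifts of the same word. So (F1) and (F2) simulate every derivation over $\Theta$. Conversely, each of their steps takes a lift to a lift, and projects to at most one step over $\Theta$.

**Lemma 11.** *The rules (F1)–(F3) form a rule system, and $e=e'$ in the group they define.*

*Proof.* We order the rules so that they are triangular. Begin with the rules (F2) for the non-pivot letters $c\in\Theta$, in order of increasing $j$ and with pivots $c^{(j+1)}$. Then, for $j=1,\dots,J$, let $c$ be the pivot of $U_j\leftrightarrow V_j$. List the $j$-th rule (F1) with pivot $c^{(j)}$, followed by the rules (F2) for $c$, working outwards from copy $j$. End with (F3), with pivot $e'$. This proves (R1).

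Condition (R2) holds because every relator has length at least $4$.

Every two-letter subword of a cyclic relator (F2) contains $h_j^{\pm1}$ and a copy of $c^{\pm1}$, so it determines that relator. The other relators use pairwise disjoint alphabets and contain no $h_j$. So distinct relators share no cyclic subword of length two, even after inversion. At most one pair of letters cancels in their product, which gives (R3).

The copies of $\Theta$ are conjugate in the group, so the relations (T1)–(T5) hold in each copy. Within one copy, (T2) makes all letters of $\Sigma$ equal, and then (T3) makes all barred letters equal. Now (F3) gives $e=e'$. ∎

### 5.4. Proofs of Theorems B and C

Let $k_0$ be one more than the number of final rules. Given an initial word $w$, choose a lift $X$ of $[w]$ and apply Theorem 3 to
$$S=X\,e\,e'^{-1}X^{-1},\qquad\Lambda=|S|+1.$$
The resulting presentation $\pi$ has rank $k_0$, and its length $L$ is polynomial in $|w|$. We establish three facts.

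*The presentation always has a short trivialization.* By Lemma 11, the word $ee'^{-1}$ has a filling, which does not depend on $w$. So $S$ has a filling with $O(1)$ replacements and height $|S|+O(1)$. By Theorem 3(1), $\pi$ can be trivialized in $O(L)$ moves through lengths at most $(1+O(1/|w|))L$.

*If $w$ is accepted, then $\operatorname{inc}(\pi)=0$.* In this case $w$ is equivalent to some $w'0f$, and hence to $w'f'f'$. Rewrite $X$ to the lift of $[w'0f]$ that has all its letters from $\Theta$ in the last copy. Apply (F3), and rewrite the resulting lift of $[w'f'f']$ back to $X$. This turns $Xe$ into $Xe'$ without changing the length, after which the whole word cancels. So $S$ has a filling of height $\Lambda-1$.

*A $\Lambda$-escape exists only if $w$ is accepted, and it has at least $2^{|w|}$ substitutions.* Consider a word $Yee'^{-1}Y'^{-1}$, where $Y$ and $Y'$ are derived from $X$ by (F1) and (F2). All relators have even length. So a substitution that keeps the weight at most $\Lambda$ must cancel at least half of the inserted cyclic relator against a subword.

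For a relator (F1) or (F2), that subword avoids $e$ and $e'$, so it lies in $Y$ or in $Y'^{-1}$. It is therefore positive or negative, and so it is exactly one side of the rule or the inverse of one side. The substitution applies the rule to $Y$ or $Y'$, and leaves the weight unchanged.

An escape must therefore use (F3). Any three cyclically consecutive letters of that relator include a copy of $\bar f^{\pm1}$ or $\bar f'^{\pm1}$. So before (F3) is first used, a copy of $\bar f$ or $\bar f'$ must appear in $Y$ or $Y'$. The claim follows from Lemma 10 and Proposition 9(3).

By Theorem 3(2), a rejected word gives $\operatorname{inc}(\pi)>L^{1-\varepsilon}$. This proves PSPACE-hardness. To test whether $\operatorname{inc}(\pi)=0$, guess the moves one at a time and store only the current presentation. This uses nondeterministic linear space, so the problem is in PSPACE by Savitch's theorem [Sav]. With Remark 5, this proves Theorem B.

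For Theorem C, take arbitrarily long accepted words $w$. Parts (1) and (2) are among the facts above. Part (3) follows from the third fact and Theorem 3(2), since $|w|\ge L^c$ for some $c>0$. ∎

The simulation needs many frozen relators, while in rank two only one is available. Theorem A places the two-generator problem between coNP and PSPACE, and we have not closed this gap.

**Conjecture 12.** *Deciding whether a two-generator presentation has ℓ-increase $0$ is PSPACE-complete.*
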